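\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, stmaryrd}

\newcommand{\jump}[1]{\llbracket #1 \rrbracket}
\newcommand{\en}[1]{\| #1 \|_d}
\newcommand{\semi}[2]{| #1 |_{H^1(\Omega_{#2})}}
\newcommand{\Vone}{V_0^C}
\newcommand{\Vtwo}{\widehat V_0^C}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof and a corrected bound for GDSW preconditioners for planar multicompartment reaction-diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short analysis of the generalized Dryja-Smith-Widlund (GDSW) preconditioner with minimal overlap for composite Discontinuous Galerkin discretizations of multicompartment reaction-diffusion problems, in two dimensions and on matching quasi-uniform meshes. For fixed coefficients and time step $\tau$, Huynh, Pavarino and Scacchi stated a condition number bound of order $(1+1/\tau)(1+H/h)(1+\log(H/h))^2$. If each side of an edge has its own coarse function, we prove the stronger bound $CH/h$ for uniformly Lipschitz subdomains, and $C(H/h)(1+\log(H/h))$ for John subdomains with $O(H/h)$ boundary nodes. Here $C$ is independent of the time step and of the coefficients. If the two sides share one edge function, as in their definition, the same proof gives one more term, of order $\tau/h$. Their bound then follows whenever $\tau^2/H$ is bounded, and an example on the unit square shows that it is false without this restriction. The proof does not estimate any coarse basis function.
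\end{abstract}

\section{Introduction}
This note revisits the convergence theory of the generalized Dryja-Smith-Widlund (GDSW) preconditioner for reaction-diffusion problems whose solutions jump between compartments. The leading example is the cell-by-cell, or EMI, model of cardiac tissue. There each compartment is a cell or the extracellular space, and each time step requires the solution of a large system that couples the compartments through their membranes.

Several domain decomposition methods have been analyzed for this model. BDDC preconditioners are studied in \cite{bddc} for composite Discontinuous Galerkin (DG) discretizations, and in \cite{mixed} for mixed ones, where the bound is uniform in the time step. Building on the theory of Dohrmann, Klawonn and Widlund \cite{dkw}, Huynh, Pavarino and Scacchi \cite{hps} introduced a GDSW operator $P_{ad}$ with minimal overlap for the composite DG discretization in two dimensions. Their main result \cite[Theorem 1]{hps} is
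\begin{equation}\label{eq:hps}
\cond(P_{ad}) \le C\,\sigma_M \Big(1+\frac Hh\Big)\Big(1+\frac1{\tau\sigma_m}\Big)\Big(1+\log\frac Hh\Big)^2 ,
\end{equation}
with $C$ independent of the number of subdomains, their size $H$, the mesh size $h$ and the time step $\tau$. Here $\sigma_m$ and $\sigma_M$ are the smallest and largest conductivities. Their proof bounds a coarse interpolant in $H^1$ and in $L^2$, by a discrete Sobolev inequality and an edge lemma. It then treats the remainder with a partition of unity and a boundary strip estimate. The recent high-order GDSW analysis \cite{highorder} also rests on a discrete Sobolev inequality, an edge lemma and a partition of unity.

We take a shorter route. Given a finite element function $u$, we subtract a function $z$ that lives on the edge nodes and makes $u-z$ constant along each edge. The function $u-z$ then splits \emph{orthogonally} into a coarse function and interior functions, so only $z$ has to be estimated, and its energy is bounded by a sum of squares of nodal values. For Lipschitz subdomains, the only analytic tools are the trace and Poincar\'e inequalities.

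The outcome depends on one detail of the coarse space. In the following summary the meshes are matching and quasi-uniform, and the subdomains are either uniformly Lipschitz or John domains with $O(H/h)$ boundary nodes.
\begin{itemize}
\item With one edge function on \emph{each side} of an edge, \eqref{eq:hps} holds for all values of the parameters. In fact our bound is independent of $\tau$ and of the conductivities, and has one logarithm in the John case and none in the Lipschitz case.
\item With one edge function \emph{shared} by the two sides, which is the definition given in \cite{hps}, the bound gains the term $\tau\sigma_M/(C_mh)$, where $C_m$ is the membrane capacitance. This yields \eqref{eq:hps} whenever $\tau^2\sigma_m/(C_mH)$ is bounded.
\item That restriction cannot be removed. For shared edge functions, \eqref{eq:hps} is false as stated: on the unit square, with $\tau$, $H/h$ and all coefficients fixed, the condition number grows like $1/H$.
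\end{itemize}

The ingredients of our argument have precedents. Obtaining an $H/h$ bound from boundary nodal sums and the trace inequality is the idea behind the additive average Schwarz method of Bj\o rstad, Dryja and Vainikko \cite{bdv}; see Dryja and Sarkis \cite{ds} for composite DG discretizations. The closest argument we know is that of Eikeland, Marcinkowski and Rahman \cite[Section 5]{emr}. For conforming elements with minimal overlap and adaptive coarse spaces, they use the minimal energy of discrete harmonic functions to reduce the analysis to nodal sums on the interface. We add the treatment of the membrane term, the resulting bounds and the counterexample.

Section \ref{sec:model} recalls the discrete problem and Section \ref{sec:gdsw} the preconditioner. The upper bounds are proved in Section \ref{sec:bounds}. Section \ref{sec:example}, which they do not depend on, contains the counterexample, and Section \ref{sec:conclusions} concludes.

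\section{The multicompartment problem and its discretization}\label{sec:model}
{\bf The continuous problem.} Let a connected polygon $\Omega\subset\mathbb R^2$ be divided into non-overlapping connected subdomains $\Omega_0,\dots,\Omega_N$, $N\ge1$, with constant conductivities $\sigma_i>0$. The interface $\Gamma=\bigcup_{i\ne j}\partial\Omega_i\cap\partial\Omega_j$ is a disjoint union of edges and vertices. An edge $E=E_{ij}$ is a relatively open part of $\Gamma$ that belongs to $\partial\Omega_i$, to $\partial\Omega_j$ and to no other subdomain boundary. The vertices are the endpoints of the edges. On $E_{ij}$ we write $\jump u=u_i-u_j$. For $0<t<T$, the unknown $u=\{u_i\}_{i=0}^N$ satisfies
\[
-\dive(\sigma_i\nabla u_i)=0\ \text{ in }\Omega_i,\qquad
-\sigma_i\partial_{n_i}u_i=C_m\partial_t\jump u+F(\jump u)\ \text{ on }E_{ij},
\]
with an initial condition and zero flux on $\partial\Omega$.

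\medskip\noindent
{\bf Time stepping.} As in \cite{hps}, the reaction $F$ is explicit and the diffusion implicit. A step of size $\tau\le T$ is then a linear problem for the form
\[
d(u,v)=\tau\sum_{i=0}^N\sigma_i\int_{\Omega_i}\nabla u_i\cdot\nabla v_i\,dx+C_m\sum_E\int_E\jump u\jump v\,ds ,
\]
where each edge is counted once. We set $\en v^2=d(v,v)$. The kernel of $d$ consists of the global constants, so projections and eigenvalues are understood modulo constants.

\medskip\noindent
{\bf The finite element spaces.} We use a conforming, shape-regular, quasi-uniform mesh of $\Omega$ that resolves the subdomains and the vertices. Let $h$ and $H$ be the largest element and subdomain diameters. Let $V_i$ be the continuous $P_1$ or $Q_1$ space on $\Omega_i$, and let $V=V_0\times\dots\times V_N$. Sums over $x$ always run over mesh nodes.

We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on the regularity of the mesh and on the geometric constants in Remark \ref{rem:geometry} below. We write $A\simeq B$ if both $A\lesssim B$ and $B\lesssim A$. Scaling on single elements and segments gives
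\begin{equation}\label{eq:nodal}
\semi vi^2\lesssim\sum_{x\in\overline\Omega_i}v(x)^2,
\qquad
\|w\|_{L^2(S)}^2\simeq h\sum_{x\in\overline S}w(x)^2,
\end{equation}
for $v\in V_i$ and for $w$ continuous and piecewise linear on a union $S$ of mesh segments. In particular,
\begin{equation}\label{eq:jump}
C_mh\sum_E\sum_{x\in E}\jump u(x)^2\lesssim\en u^2\qquad\text{for all }u\in V.
\end{equation}

\section{The GDSW preconditioner and its subspaces}\label{sec:gdsw}
\subsection{Coarse spaces}
Let $V_i^I\subset V$ consist of the functions of $V_i$ that vanish on $\Gamma$, extended by zero. These interior spaces are mutually $d$-orthogonal. Their elements have no jumps, so a function is discrete harmonic in every subdomain exactly when it is $d$-orthogonal to all of them. Hence each $v\in V$ can be written as
\begin{equation}\label{eq:pythagoras}
v=\mathcal Hv+\sum_{i=0}^Ny_i,\quad y_i\in V_i^I,
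\qquad
\en v^2=\en{\mathcal Hv}^2+\sum_{i=0}^N\en{y_i}^2,
\end{equation}
where $\mathcal Hv$ is discrete harmonic and has the same interface values as $v$.

We consider two coarse spaces. Both have one vertex function for each vertex and each subdomain meeting it, so vertex values are unconstrained.
\begin{itemize}
\item The \emph{two-sided} space $\Vtwo$ consists of the discrete harmonic $v$ such that, for each edge $E_{ij}$, each of $v_i$ and $v_j$ is constant on the nodes of $E_{ij}$.
\item The \emph{shared} space $\Vone\subset\Vtwo$ consists of those $v$ for which these two constants agree on every edge. This is the space of \cite[Section 3.1]{hps}.
\end{itemize}

\subsection{Local spaces}
The overlap is one layer of elements. Thus $V_i'$ consists of the $v\in V$ all of whose components vanish at the nodes outside $\overline\Omega_i$. It contains $V_i$ and the degrees of freedom of the neighbors located on $\partial\Omega_i$. Let $P_i$ and $P_C$ be the $d$-orthogonal projections onto $V_i'$ and onto the chosen coarse space. The preconditioned operator is
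\[
P_{ad}=P_C+\sum_{i=0}^NP_i .
\]
All $N+1$ local spaces are included, as in the splitting used in \cite{hps}.

\begin{remark}[Geometric assumptions]\label{rem:geometry}
We assume one of the following, and define $\Lambda$ accordingly.
\begin{itemize}
\item[(L)] The subdomains, rescaled to unit diameter, are uniformly Lipschitz. We set $\Lambda=H/h$.
\item[(J)] The subdomains are John domains with a common constant $C_J$, and each $\partial\Omega_i$ contains $O(H/h)$ nodes. We set $\Lambda=(H/h)(1+\log(H/h))$.
\end{itemize}
The John condition asks that every $x\in\Omega_i$ be joined to a fixed center by a rectifiable curve in $\Omega_i$ whose points $y$ satisfy $|x-y|\le C_J\dist(y,\partial\Omega_i)$. This is the class of \cite{dkw}, which \cite{hps} adopts. The node count is also implicit in \cite{hps}. The proof there uses the boundary strip estimate \cite[Lemma 3.10]{tw} with width $h$, and for a constant function that estimate says that the strip has area $O(Hh)$.
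\end{remark}

The geometry enters only through the next lemma. For $v\in V_i$ and an edge $E\subset\partial\Omega_i$, let $\bar v_E$ be the arithmetic mean of $v$ over the nodes of $E$. Edges that contain no node play no role in what follows.

\begin{lemma}\label{lem:trace}
For all $v\in V_i$,
\[
\sum_{E\subset\partial\Omega_i}\sum_{x\in E}(v(x)-\bar v_E)^2\lesssim\Lambda\,\semi vi^2 .
\]
\end{lemma}
\begin{proof}
Let $c$ be the average of $v$ over $\Omega_i$, and let $H_i\le H$ be the diameter of $\Omega_i$. A mean minimizes the sum of squared deviations, so the left side is at most $\sum_{x\in\partial\Omega_i}(v(x)-c)^2$. Under (L), we apply \eqref{eq:nodal} and the trace and Poincar\'e inequalities:
\[
\sum_{x\in\partial\Omega_i}(v(x)-c)^2\lesssim\frac1h\|v-c\|^2_{L^2(\partial\Omega_i)}\lesssim\frac{H_i}h\,\semi vi^2 .
\]
Under (J), the sum has $O(H/h)$ terms. Each is bounded by the discrete Sobolev inequality for $P_1$ functions on John domains \cite[Lemma 3.2]{dkw},
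\[
\|v-c\|_{L^\infty(\Omega_i)}^2\lesssim\big(1+\log(H_i/h)\big)\,\semi vi^2 .
\]
For $Q_1$ elements, cut each quadrilateral into two triangles and argue with the $P_1$ function that has the same nodal values, whose seminorm is equivalent.
\end{proof}

\section{Condition number bounds}\label{sec:bounds}
\begin{theorem}\label{thm:main}
In the setting of Sections \ref{sec:model} and \ref{sec:gdsw}, assume {\rm(L)} or {\rm(J)}. Then
\begin{align*}
\text{\rm(a)}\quad&\cond(P_{ad})\le C\Lambda&&\text{for the two-sided space }\Vtwo,\\
\text{\rm(b)}\quad&\cond(P_{ad})\le C\Big(\Lambda+\frac{\tau\sigma_M}{C_mh}\Big)&&\text{for the shared space }\Vone,
\end{align*}
where $C$ is independent of $N$, $h$, $H$, $\tau$, $C_m$ and the $\sigma_i$.
\end{theorem}

\begin{remark}
Neither bound deteriorates as $\tau\to0$. This confirms the suspicion in \cite[Remark 3]{hps} that the factor $1+1/(\tau\sigma_m)$ is not sharp.
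\end{remark}

\begin{proof}
We first recall the standard reduction to a stable splitting \cite[Chapter 2]{tw}. By shape regularity, each element or interface segment touches at most $m\lesssim1$ subdomains. Hence $\en{\sum_iv_i'}^2\le m\sum_i\en{v_i'}^2$ for $v_i'\in V_i'$, which gives $\lambda_{\max}(P_{ad})\le m+1$. Moreover, $\lambda_{\min}(P_{ad})\ge C_0^{-2}$ if every $u\in V$ can be written as $u^C+\sum_iu_i'$, with $u^C$ in the coarse space, $u_i'\in V_i'$ and
\[
\en{u^C}^2+\sum_i\en{u_i'}^2\le C_0^2\,\en u^2 .
\]

\medskip\noindent
{\it The splitting.} Fix $u\in V$. For each edge $E=E_{ij}$, let $\bar u_{i,E}$ and $\bar u_{j,E}$ be the nodal means of $u_i$ and $u_j$ on $E$. Put
\[
c_{i,E}=\bar u_{i,E}\quad\text{in case (a)},\qquad
c_{i,E}=\tfrac12(\bar u_{i,E}+\bar u_{j,E})\quad\text{in case (b)}.
\]
Define $z\in V$ by
\[
z_i(x)=\begin{cases}u_i(x)-c_{i,E}&\text{if $x$ is a node of an edge $E\subset\partial\Omega_i$,}\\0&\text{at all other nodes of $\overline\Omega_i$.}\end{cases}
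\]
The $i$-th component of $u-z$ equals $c_{i,E}$ on the nodes of $E$, so $u^C=\mathcal H(u-z)$ belongs to the coarse space. Write $u-z=u^C+\sum_iy_i$ as in \eqref{eq:pythagoras}. Write also $z=\sum_iz_i'$, where $z_i'\in V_i'$ keeps the values of $z$ on both sides of the edges $E_{ij}$ with $j>i$, and vanishes at all other nodes. Then
\[
u=u^C+\sum_iu_i',\qquad u_i'=y_i+z_i'\in V_i' .
\]
By \eqref{eq:nodal}, a function $w\in V$ that vanishes off the edge nodes satisfies
\[
\en w^2\lesssim Q(w):=\sum_{E=E_{ij}}\sum_{x\in E}\Big(\tau\sigma_iw_i(x)^2+\tau\sigma_jw_j(x)^2+C_mh\,\jump w(x)^2\Big).
\]
Since $\sum_iQ(z_i')=Q(z)$, the orthogonality in \eqref{eq:pythagoras} gives
\begin{equation}\label{eq:reduction}
\en{u^C}^2+\sum_i\en{u_i'}^2\le2\en{u-z}^2+2\sum_i\en{z_i'}^2\lesssim\en u^2+Q(z).
\end{equation}
It remains to bound $Q(z)$.

\medskip\noindent
{\it Jump terms.} On the nodes of $E$, the jump $\jump z$ is $\jump u$ minus its mean in case (a), and is $\jump u$ in case (b). In both cases $\sum_{x\in E}\jump z(x)^2\le\sum_{x\in E}\jump u(x)^2$. By \eqref{eq:jump}, the jump terms of $Q(z)$ sum to $\lesssim\en u^2$.

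\medskip\noindent
{\it Diffusion terms.} In case (a), Lemma \ref{lem:trace} bounds the other terms of $Q(z)$ by a constant times
\[
\Lambda\sum_i\tau\sigma_i\semi{u_i}i^2\le\Lambda\en u^2 .
\]
In case (b), $z_i$ is shifted on $E$ by $\frac12(\bar u_{i,E}-\bar u_{j,E})$, which is half the mean of $\jump u$. The unshifted values have mean zero, so the Cauchy-Schwarz inequality yields
\[
\sum_{x\in E}z_i(x)^2\le\sum_{x\in E}(u_i(x)-\bar u_{i,E})^2+\frac14\sum_{x\in E}\jump u(x)^2 .
\]
The first sum is the one treated in case (a). By \eqref{eq:jump}, the second contributes $\lesssim\tau\sigma_M(C_mh)^{-1}\en u^2$ to $Q(z)$. Inserting these bounds in \eqref{eq:reduction}, and using $\Lambda\ge1$, proves the theorem.
\end{proof}

\begin{corollary}\label{cor:hps}
Under the assumptions of Theorem \ref{thm:main}, the bound \eqref{eq:hps} holds for $\Vtwo$ for all $\tau\le T$. For $\Vone$, it holds for all $\tau\le T$ such that $\tau^2\sigma_m\le\gamma\,C_mH$, where $\gamma$ is any fixed number. The constant depends only on $T$, on the constant in Theorem \ref{thm:main} and, in the second case, on $\gamma$.
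\end{corollary}
\begin{proof}
We have $\Lambda\le(1+H/h)(1+\log(H/h))^2$ and $\sigma_M(1+1/(\tau\sigma_m))\ge1/\tau\ge1/T$. This takes care of $\Lambda$. In the second case, the remaining term satisfies
\[
\frac{\tau\sigma_M}{C_mh}\le\gamma\,\sigma_M\,\frac Hh\,\frac1{\tau\sigma_m}.\qedhere
\]
\end{proof}

\begin{remark}
Each estimate in the proof of Theorem \ref{thm:main} involves one subdomain or one edge. The theorem therefore also holds when the mesh is quasi-uniform only within each $\Omega_i$, with size $h_i$. In that case $H/h$ is read as $\max_iH_i/h_i$, and $1/h$ in (b) as $\max_i1/h_i$.
\end{remark}

\section{An application to a square array of cells}\label{sec:example}
We now show that the extra term in Theorem \ref{thm:main}(b) is really present. Fix an even integer $q\ge2$. Divide $\Omega=(0,1)^2$ into $n\times n$ equal square subdomains, $n\ge3$, and each of these into $q\times q$ equal $Q_1$ elements. Thus $H=\sqrt2/n$ and $H/h=q$. Take $\sigma_i=C_m=1$ and $0<\tau\le1$. In this section, constants may depend on $q$.

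\begin{proposition}\label{prop:example}
For this family and the shared space $\Vone$, we have $\cond(P_{ad})\simeq1+\tau/H$.
\end{proposition}

Here the right side of \eqref{eq:hps} is comparable to $1/\tau$. So on this family \eqref{eq:hps} holds with a uniform constant if and only if $\tau^2/H$ stays bounded, which is the condition of Corollary \ref{cor:hps}. In particular, \eqref{eq:hps} fails when $\tau$ is fixed and $n\to\infty$.

\begin{proof}
The upper bound is Theorem \ref{thm:main}(b). Since $\cond(P_{ad})\ge1$ and $\lambda_{\max}(P_{ad})\ge1$, it remains to prove $\lambda_{\min}(P_{ad})^{-1}\gtrsim\tau n$.

Let $x_{r,s}$ be the midpoint of the edge between columns $s$ and $s+1$ in row $r$. It is a node, because $q$ is even. Let $v^-(x_{r,s})$ denote the value of $v\in V$ taken from the left square, and define
\[
\ell(v)=\sum_{r=1}^n\big(v^-(x_{r,n-1})-v^-(x_{r,1})\big).
\]
This functional vanishes on constants. By scaling and equivalence of norms in finite dimensions,
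\begin{equation}\label{eq:osc}
|v_i(x)-v_i(y)|\lesssim\semi{v_i}i\qquad\text{for all }x,y\in\overline\Omega_i .
\end{equation}

\medskip\noindent
{\it Coarse functions.} A function $v\in\Vone$ has no jump at the midpoints. Hence $v^-(x_{r,s})-v^-(x_{r,s-1})$ is a difference of two values of $v$ in the square in row $r$ and column $s$. Telescoping along the rows and using \eqref{eq:osc}, we get
\[
|\ell(v)|\lesssim\sum_i\semi{v_i}i\le n\,\tau^{-1/2}\en v .
\]

\medskip\noindent
{\it Local functions.} Let $v\in V_k'$ and let $x$ be a midpoint. Both values of $v$ at $x$ vanish unless $x$ lies on an edge $E_{kj}$ of $\Omega_k$. In that case $v_j$ vanishes at the center of $\Omega_j$, so \eqref{eq:osc} gives $|v_j(x)|\lesssim\tau^{-1/2}\en v$. Also, \eqref{eq:jump} gives $|\jump v(x)|\lesssim n^{1/2}\en v$. Both values at $x$ are therefore $\lesssim(n/\tau)^{1/2}\en v$.

Only $4n$ or fewer subdomains touch the $2n$ points that occur in $\ell$, and each touches at most two of them. For any $v_k'\in V_k'$, the Cauchy-Schwarz inequality thus gives
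\[
\sum_k|\ell(v_k')|\lesssim n\,\tau^{-1/2}\Big(\sum_k\en{v_k'}^2\Big)^{1/2}.
\]

\medskip\noindent
{\it A test function.} Let $u$ be equal to $s$ on all squares of column $s$. Then $\ell(u)=n(n-2)$. The function $u$ has a unit jump on $n(n-1)$ edges of length $1/n$, so $\en u^2=n-1$. Put $w=P_{ad}^{-1}u$, so that $u=P_Cw+\sum_kP_kw$ up to a constant. The two preceding bounds give
\[
\tau(n-2)^2=\frac{\tau\,\ell(u)^2}{n^2}\lesssim\en{P_Cw}^2+\sum_k\en{P_kw}^2=d(u,P_{ad}^{-1}u)\le\frac{n-1}{\lambda_{\min}(P_{ad})} .
\]
As $n\ge3$, this proves $\lambda_{\min}(P_{ad})^{-1}\gtrsim\tau n$.
\end{proof}

\begin{remark}
The test function also locates the gap in \cite{hps}. There a single edge average $\bar u_{E_{ij}}$ serves both sides, and its distance from the average of $u$ over $\Omega_i$ is bounded in terms of $\semi{u_i}i$ alone. If $u$ equals two different constants on $\Omega_i$ and $\Omega_j$, this cannot hold for both subdomains. It does hold when each side keeps its own average, as in $\Vtwo$.
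\end{remark}

\section{Conclusions}\label{sec:conclusions}
With minimal overlap, the stability of the GDSW splitting reduces to one nodal estimate on the edges. Under (L) or (J), this gives the bound of \cite{hps} in a stronger form for the two-sided coarse space. For the shared coarse space it gives that bound when $\tau^2\sigma_m/(C_mH)$ is bounded, a restriction that cannot be dropped. Using a second coarse function on each edge therefore restores scalability for every time step and all conductivities. We have not treated three dimensions, non-matching meshes, or the vertex-only coarse space used in the experiments of \cite{hps}.

\end{document}
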